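\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\claim}[1]{\medskip\noindent{\bf Claim #1:}}
\newcommand{\pfclaim}[1]{\smallskip\noindent{\em Proof of Claim #1:}}

\begin{document}

\title{Exact capacitated domination: the complexity of uniqueness when agents may randomise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Exact capacitated domination describes the pure equilibria of a network game in which an indivisible good of value $1$ costs $c\in(0,1)$, and each provider shares it with as many neighbours as a positive capacity allows. Gutin, Neary and Yeo showed that uniqueness of the pure equilibrium can be decided in polynomial time. We study uniqueness among all Nash equilibria, pure or mixed. For every common capacity $k\ge2$ and every fixed rational $c$, we show that this problem is in {\sf P} if $c\le (k-1)^{k-1}/k^{k+1}$ or if $k/(1-c)$ is an integer, and that it is {\sf co-NP}-complete otherwise. The number $(k-1)^{k-1}/k^{k+1}$ is also the largest cost at which a unique pure equilibrium is always the only equilibrium. With arbitrary positive capacities, the problem is in {\sf P} for $c=\frac12,\frac23,\frac34,\dots$ and {\sf co-NP}-complete for every other rational $c$.
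\end{abstract}

\section{Introduction}

In the simplest model of a public good on a network, each vertex either pays for the good or relies on a neighbour who does. The sets of providers in pure equilibria are then the independent dominating sets \citep{BK}. \citet{GGHN} added a capacity constraint: a provider $v$ shares with exactly $\kappa(v)$ neighbours, whom it nominates. The pure equilibria of this game are called {\em Nash subgraphs}, and their sets of providers are called {\em $D$-sets}.

\citet{GNY} observed that capacities can make the equilibrium unique. They proved that uniqueness of the Nash subgraph can be decided in polynomial time, whereas uniqueness of the $D$-set is {\sf co-NP}-complete. Their motivation was that a game with one equilibrium makes a definite prediction, on which an analyst or a designer can rely.

For that purpose, however, mixed equilibria must be excluded as well. Take their first example, a star with four leaves whose centre has capacity $3$. In its only pure equilibrium the leaves provide. Suppose that the good has value $1$ and cost $c\ge\frac14$. If the centre provides and omits one leaf uniformly at random, then no leaf gains by providing, and we have a second equilibrium. The cost, which has no bearing on pure equilibria, now matters. We therefore consider the following two problems, in which mixed strategies are allowed.

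\medskip
{\sc Equilibrium Uniqueness}: {\em decide whether the game on a given capacitated graph has exactly one Nash equilibrium.}

\medskip
{\sc Outcome Uniqueness}: {\em decide whether one fixed set of vertices is, with probability $1$, the set of providers in every Nash equilibrium.}

\medskip
Capacities are assumed positive throughout. Our main result classifies the first problem for every common capacity $k$ and every rational cost $c\in(0,1)$. For $k\ge2$ let
\[
c_k=\frac{(k-1)^{k-1}}{k^{k+1}}=\frac1{k^2}\Big(1-\frac1k\Big)^{k-1}.
\]
We prove that {\sc Equilibrium Uniqueness} is in {\sf P} if
\[
k=1,\qquad\text{or}\qquad c\le c_k,\qquad\text{or}\qquad \frac{k}{1-c}\ \text{ is an integer},
\]
and that it is {\sf co-NP}-complete in all other cases. For $k=2$, for instance, the tractable costs are those in $(0,\frac18]$ together with the isolated values $\frac13,\frac12,\frac35,\frac23,\dots$. Hardness holds even on bipartite graphs of bounded degree that have a unique pure equilibrium.

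The interval and the isolated values are tractable for different reasons. For $c\le c_k$, a unique pure equilibrium is automatically the only equilibrium, and this fails for every $c>c_k$. At the isolated values, uniqueness is equivalent to a Hall-type condition that involves the cost. By contrast, {\sc Outcome Uniqueness} is {\sf co-NP}-hard for every $k\ge2$ and every rational $c$.

Uniqueness of Nash equilibrium is hard to decide in general bimatrix games \citep{GZ}. For divisible public goods without nominations, uniqueness conditions in terms of the interaction matrix were given by \citet{BKD} and \citet{NL}. For indivisible goods, \citet{GN} study non-trivial pure equilibria, and \citet{PP} study the computation of equilibria in directed networks. \citet{DGJNY} treat existence, computation and efficiency of pure and mixed equilibria in directed networks with capacities. We know of no earlier characterisation of uniqueness among mixed equilibria under capacity constraints.

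Some of our ideas come from elsewhere. The number $kc_k$ is the threshold of \citet{Sh} for the Lov\'asz Local Lemma, and it arises here from essentially his tree recursion. An abrupt passage from a local-lemma regime to hardness was found for satisfiability by \citet{KST}. The plan of building a dense family of gadgets beyond such a threshold was used for the independence polynomial by \citet{GGS}. We do not use the results of these three papers.

Section~\ref{sec:prel} contains the preliminaries. Section~\ref{sec:char} characterises the capacitated graphs with a unique equilibrium. The two halves of the dichotomy are proved in Sections~\ref{sec:easy} and~\ref{sec:hard}. Section~\ref{sec:out} deals with {\sc Outcome Uniqueness}, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prel}

A {\em capacitated graph} $(G,\kappa)$ is a finite simple graph with an integer capacity $\kappa(v)$ at each vertex. We write $d(v)$ for the degree of $v$, and $\kappa(W)=\sum_{v\in W}\kappa(v)$.

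\begin{assumption}
All given capacities are positive. A capacity that exceeds the degree is then replaced by the degree. In particular, {\em common capacity $k$} means that $\kappa(v)=\min\{k,d(v)\}$ for all $v$.
\end{assumption}

Fix a cost $c\in(0,1)$ and write
\[
t=1-c.
\]
Each vertex $v$ either {\em abstains}, or {\em provides} and {\em nominates} exactly $\kappa(v)$ of its neighbours. A provider gets payoff $t$. An abstainer gets $1$ if it is nominated and $0$ otherwise. This is the binary game of \citet{GGHN}, except that we omit the nominations of abstainers, which affect no payoff. A pure profile is an equilibrium if and only if the nominated vertices are exactly the abstainers. Its nominations then form a Nash subgraph, and its providers form a $D$-set.

From now on {\em equilibrium} means Nash equilibrium in mixed strategies, with pure strategies as a special case. Given a mixed profile, let $q(v)$ be the probability that nobody nominates $v$. The profile is an equilibrium if and only if, for all $v$,
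\begin{equation}\label{eq:br}
\begin{aligned}
&q(v)\ge c &&\text{if $v$ provides with positive probability, and}\\
&q(v)\le c &&\text{if $v$ abstains with positive probability.}
\end{aligned}
\end{equation}

Following \citet{GNY}, let
\[
X=\{v\mid \kappa(v)=d(v)\},\qquad Y=N(X)\setminus X,\qquad Z=V(G)\setminus(X\cup Y).
\]
For $W\subseteq Y$ let $N_X(W)=N(W)\cap X$ and
\[
L(W)=\{v\in X\cup Z \mid |N(v)\cap W|>d(v)-\kappa(v)\}.
\]
Note that $L(W)\cap X=N_X(W)$. We will use the following results.

\begin{proposition}[\citealp{GNY}]\label{prop:gny}\
\begin{description}
\item[(a)] If $|N(u)\cap X|\le\kappa(u)$, then some $D$-set contains $u$.
\item[(b)] If $X\cup Z$ is not independent, then there are at least two $D$-sets. If it is independent, then it is a $D$-set, and it is the only one if and only if $|L(W)|>\kappa(W)$ for all non-empty $W\subseteq Y$.
\item[(c)] Uniqueness of the Nash subgraph can be decided in polynomial time.
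\end{description}
\end{proposition}

If $X\cup Z$ is independent and provides, then each $z\in Z$ may nominate any $\kappa(z)$ neighbours, and $0<\kappa(z)<d(z)$. So (b) shows that the Nash subgraph is unique if and only if $X$ is an independent dominating set and
\begin{equation}\label{eq:hall}
|N_X(W)|>\kappa(W)\quad\text{for all non-empty } W\subseteq Y.
\end{equation}

\section{Characterisation of Capacitated Graphs with Unique Equilibrium}\label{sec:char}

We first replace the game by a covering problem.

\begin{definition}
A {\em cover} for $W\subseteq Y$ assigns a number $\pi(y,x)\in[0,1]$ to every edge $yx$ with $y\in W$ and $x\in X$, so that
\[
\sum_x\pi(y,x)\le\kappa(y)\quad(y\in W),\qquad
\prod_y\big(1-\pi(y,x)\big)\le c\quad(x\in N_X(W)).
\]
We say that $y$ {\em gives} $\pi(y,x)$ to $x$, and we set $\pi=0$ on all other edges. A non-empty set that has a cover is {\em self-sufficient}.
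\end{definition}

\begin{theorem}\label{thm:char}
The game on $(G,\kappa)$ has a unique equilibrium if and only if $X$ is an independent dominating set and $Y$ has no self-sufficient subset.
\end{theorem}

\begin{proof}
If $X$ is not an independent dominating set, then there are two pure equilibria. So assume that it is one. Then $Z=\emptyset$, and there is an equilibrium $\sigma_0$ in which exactly the vertices of $X$ provide.

Take any equilibrium, and let $W$ be the set of vertices of $Y$ that provide with positive probability. If $W=\emptyset$, then no vertex of $X$ is ever nominated, so the equilibrium is $\sigma_0$. Otherwise let $\pi(y,x)$ be the probability that $y$ nominates $x$. By \eqref{eq:br} we have $q(y)>0$ for $y\in W$. A provider in $X$ nominates all its neighbours, so every $x\in N_X(W)$ abstains with positive probability. Hence $\prod_y(1-\pi(y,x))=q(x)\le c$, and $W$ is self-sufficient.

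Conversely, let $W\ne\emptyset$ have a cover $\pi$. By Proposition~\ref{prop:gny}(a) we may assume that $|N_X(y)|>\kappa(y)$ for all $y\in Y$. Add to $W$ every $y\in Y$ with $N_X(y)\subseteq N_X(W)$. This does not change $N_X(W)$. For each $y\in W$, increase the numbers $\pi(y,x)$ within $[0,1]$ until their sum is $\kappa(y)$. The resulting vector is a convex combination of indicator vectors of $\kappa(y)$-subsets of $N_X(y)$. Let $y$ provide, and let it nominate a random subset with these marginals.

Let $X\setminus N_X(W)$ provide too, and let all other vertices abstain. No provider is ever nominated. Every vertex of $Y\setminus W$ is always nominated, and $q(x)\le c$ for $x\in N_X(W)$. By \eqref{eq:br} this is an equilibrium, and it differs from $\sigma_0$.
\end{proof}

The set of covers need not be convex. Nevertheless cycles can be removed from a cover, much as in the rounding of fractional assignments \citep{LST}.

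\begin{lemma}\label{lem:forest}
Every self-sufficient set has a cover with values in $[0,t]$ whose support is a forest.
\end{lemma}

\begin{proof}
Any value above $t$ may be lowered to $t$. Among covers with values in $[0,t]$, choose $\pi$ with smallest support. If $\pi(y,x)=t$, then no other vertex gives anything to $x$, by minimality. Suppose that the support contains a cycle $y_1x_1y_2x_2\cdots y_\ell x_\ell y_1$. All values on it lie in $(0,t)$.

Let $y_i$ move an amount $s\delta_i$ from $x_{i-1}$ to $x_i$, with indices modulo $\ell$. The function $f_i(s)=-\sum_y\ln(1-\pi(y,x_i))$ is convex in $s$, and
\[
f_i'(0)=\frac{\delta_i}{1-\pi(y_i,x_i)}-\frac{\delta_{i+1}}{1-\pi(y_{i+1},x_i)}.
\]
Choose non-zero $\delta_1,\dots,\delta_\ell$ with $f_i'(0)=0$ for $i<\ell$. After changing all their signs if necessary, $f_\ell'(0)\ge0$. By convexity no $f_i$ decreases as $s$ grows from $0$. So we keep a cover until some value on the cycle reaches $0$ or $t$. In either case the support can be made smaller, a contradiction.
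\end{proof}

\begin{corollary}\label{cor:conp}
For rational $c$, {\sc Equilibrium Uniqueness} is in {\sf co-NP}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:char} it suffices to certify a self-sufficient set. The certificate is $W$ together with the forest of Lemma~\ref{lem:forest} on $W\cup N_X(W)$, each tree being rooted in $W$. Work upwards from the leaves. A vertex of $X$ whose children offer $b_1,\dots,b_h$ asks its parent for $\max\{0,1-c/\prod_i(1-b_i)\}$. A vertex $y$ whose children ask for $A$ in total fails if $A>\kappa(y)$, and otherwise offers $\min\{t,\kappa(y)-A\}$ to its parent.

If no vertex fails, these numbers form a cover. Conversely, by induction, in any cover on this forest with values in $[0,t]$ the offers are upper bounds and the requests are lower bounds. So if there is such a cover, no vertex fails. Each number is used only at the parent of its vertex, so all bit lengths are polynomial.
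\end{proof}

\section{Polynomial Cases of Uniqueness of Equilibrium}\label{sec:easy}

We begin with small costs.

\begin{lemma}\label{lem:small}
Let $k\ge2$, let all capacities be at most $k$, and let $c\le c_k$. Then every self-sufficient set $W$ satisfies $|N_X(W)|\le\kappa(W)$.
\end{lemma}

\begin{proof}
Take the forest of Lemma~\ref{lem:forest} on $W\cup N_X(W)$, and root each tree in $W$. For a vertex $v$ consider the subtree rooted at $v$. Let $g(v)$ be the total capacity of its vertices in $W$, minus the number of its vertices in $X$. We prove the following by induction from the leaves.
\begin{itemize}
\item[(i)] If $x\in N_X(W)$, then $g(x)\ge-1$. If equality holds, then $x$ receives at least $1-1/k^2$ from its parent.
\item[(ii)] If $y\in W$, then $g(y)\ge0$. If equality holds, then $y$ gives at most $1/k$ to its parent, if it has one.
\end{itemize}
For (i), note that $g(x)+1$ is the sum of $g$ over the children of $x$. There are at most $k-1$ children, since $d(x)=\kappa(x)\le k$. If $g(x)=-1$, then each of them gives at most $1/k$ to $x$. The amount $p$ given by the parent then satisfies $(1-p)(1-1/k)^{k-1}\le c_k$, that is, $1-p\le1/k^2$.

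For (ii), suppose that $y$ has $j$ children with $g=-1$. Then $g(y)\ge\kappa(y)-j$ and $j(1-1/k^2)\le\kappa(y)$. As $\kappa(y)+1<k^2$, this forces $j\le\kappa(y)$. If $g(y)=0$, then $j=\kappa(y)$, and at most $\kappa(y)/k^2\le1/k$ is left for the parent.

Summing (ii) over the roots proves the lemma.
\end{proof}

\begin{theorem}\label{thm:small}
Let $k\ge2$. If $c\le c_k$ and all capacities are at most $k$, then the equilibrium is unique if and only if the Nash subgraph is unique. If $c>c_k$, then some tree with common capacity $k$ has a unique Nash subgraph but more than one equilibrium.
\end{theorem}

\begin{proof}
The first statement follows from \eqref{eq:hall}, Lemma~\ref{lem:small} and Theorem~\ref{thm:char}.

For the second, let $T_0$ be a single vertex. Let $T_{i+1}$ have a root with $k-1$ children, each joined to the roots of $k$ copies of $T_i$. With common capacity $k$, the even levels form $X$ and the odd levels form $Y$. If $\emptyset\ne W\subseteq Y$, then $N_X(W)$ contains the $k|W|$ children of $W$ and also the parent of a highest vertex of $W$. So \eqref{eq:hall} holds.

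Put $a_0=c$, and $a_{i+1}=c/(1-ka_i)^{k-1}$ as long as $ka_i<1$. The maximum of $b(1-b)^{k-1}$ on $[0,1]$ is $kc_k$, and therefore
\begin{equation}\label{eq:grow}
\frac{c}{(1-ka)^{k-1}}\ge\frac{c}{c_k}\,a\qquad\text{for }0<a<1/k.
\end{equation}
Hence there is a first $n$ with $ka_n\ge1$. Consider $T_{n+1}$. A vertex of $Y$ directly above copies of $T_i$ with $i<n$ gives $1-a_i$ to each child and $ka_i$ to its parent. A child of the root gives $1-1/k$ to each child and $1$ to the root. This is a cover for $Y$, so Theorem~\ref{thm:char} applies.
\end{proof}

We turn to the isolated costs. Since $\prod_y(1-\pi(y,x))\ge1-\sum_y\pi(y,x)$, every self-sufficient set satisfies
\begin{equation}\label{eq:union}
t\,|N_X(W)|\le\kappa(W).
\end{equation}

\begin{theorem}\label{thm:res}
Suppose that $\kappa(y)/t$ is an integer for every $y\in Y$, or that the common capacity is $1$. Then the equilibrium is unique if and only if $X$ is an independent dominating set and $t\,|N_X(W)|>\kappa(W)$ for all non-empty $W\subseteq Y$. For rational $c$ this can be decided in polynomial time.
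\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:union} and Theorem~\ref{thm:char}. For necessity, let $W$ be a minimal non-empty set satisfying \eqref{eq:union}. We show that it is self-sufficient.

Suppose that $t|S|>\kappa(N(S)\cap W)$ for some $S\subseteq N_X(W)$. Then the proper subset $W'=W\setminus N(S)$ satisfies $t|N_X(W')|\le t|N_X(W)|-t|S|<\kappa(W')$. In particular it is non-empty, which contradicts minimality. So by the max-flow min-cut theorem the vertices of $W$ can give a total of $t$ to each vertex of $N_X(W)$ within their capacities. If all $\kappa(y)/t$ are integers, then integrality of flows lets each vertex of $N_X(W)$ receive its amount from a single neighbour. For common capacity $1$ this is automatic, as these vertices are leaves. In both cases we obtain a cover.

Finally, for each $y\in Y$ the minimum of $t|N_X(W)|-\kappa(W)$ over all $W\ni y$ can be found by one minimum cut computation.
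\end{proof}

\section{Hardness of Uniqueness of Equilibrium}\label{sec:hard}

In this section we show that all remaining cases are hard. Until the end of the proof of Theorem~\ref{thm:hard} we assume that the common capacity is $k\ge2$ and that
\begin{equation}\label{eq:range}
c\ \text{is rational},\qquad c>c_k,\qquad k/t\ \text{is not an integer}.
\end{equation}
The main step is to build trees that use up an arbitrarily small positive part of the capacity of the vertex to which they are attached.

\begin{definition}
A {\em branch} is a rooted tree with an {\em allowance} $a\in[c,1)$, defined recursively. The root has children $y_1,\dots,y_h$, where $0\le h\le k-1$. Each $y_i$ is joined to the roots of some branches, with allowances $a_{i1},a_{i2},\dots$. We require
\[
b_i:=k-\sum_j(1-a_{ij})\in[0,1)\qquad\text{and}\qquad a:=\frac{c}{\prod_i(1-b_i)}<1.
\]
The case $h=0$ is a {\em leaf}, and it has allowance $c$.
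\end{definition}

Since $b_i<1$, each $y_i$ has at least $k$ children. So if a branch is attached to a graph by one edge at its root, then its even levels lie in $X$ and its odd levels lie in $Y$.

\begin{lemma}\label{lem:branch}
Let a branch with root $x$ and allowance $a$ be attached to a vertex $y\in Y$.
\begin{description}
\item[(a)] If $y$ gives $1-a$ to $x$, then values can be chosen inside the branch so that all its vertices satisfy the inequalities of a cover.
\item[(b)] Let $\pi$ be a cover for a set $W$ that contains $y$ or meets the branch. Then $y\in W$ and $\pi(y,x)\ge1-a$.
\end{description}
\end{lemma}

\begin{proof}
We use induction. For (a), let $y_i$ give $1-a_{ij}$ to its $j$th child and $b_i$ to $x$. For (b), the induction hypothesis shows that $W$ contains $y$ or some $y_i$, and that $\pi(y_i,x)\le b_i$ for all $i$. Thus $x\in N_X(W)$ and $(1-\pi(y,x))\prod_i(1-b_i)\le c$. Hence $\pi(y,x)\ge1-a>0$.
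\end{proof}

\begin{lemma}\label{lem:dense}
Under \eqref{eq:range}, there are branches with allowance arbitrarily close to $1$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the set of all allowances, and suppose that $a^*=\sup\mathcal A<1$. We will find a finely spaced sequence in $\mathcal A$ and then stretch it until it no longer fits in $[c,1)$.

\claim{A} {\em $\mathcal A$ is infinite.}

\pfclaim{A}
Let
\[
\psi(s)=\frac{c}{1-s}-c=\frac{cs}{1-s}.
\]
This is an increasing bijection of $[0,t]$ with $\psi(s)<s$ for $0<s<t$. Identify $[0,t)$ with the group $\mathbb R/t\mathbb Z$. Let $S=\{a-c\mid a\in\mathcal A\}$, so that $0\in S$, and let $r\ne0$ be the residue of $k$.

Take $s,s'\in S$, and join a vertex to branches with allowances $c+s$ and $c+s'$. As $k>2t$, we can add leaves until its remaining capacity $b$ lies in $[0,t)$. Then $b=r+s+s'$ in the group. A root with this vertex as its only child has allowance $c+\psi(b)$. Therefore $\psi(r+S+S)\subseteq S$.

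Suppose that $S$ is finite. Then $|S+S|\le|S|$, so $S$ is a subgroup and $\psi$ maps $r+S$ onto $S$. Since $\psi^{-1}(0)=0$, we get $r+S=S$, and so $r\in S$. Now $\psi$ maps the least positive element of $S$ to a smaller positive element of $S$, a contradiction. $\diamond$

\medskip
A {\em ladder} is a sequence $x_0<\dots<x_N$ in $\mathcal A$ with $N\ge1$. Its {\em length} is $\ln(x_N/x_0)$, its {\em mesh} is $\max_i\ln(x_{i+1}/x_i)$, and its {\em coarseness} is the mesh divided by the length. Every ladder has length at most $\ln(1/c)$.

\claim{B} {\em There are ladders of arbitrarily small coarseness.}

\pfclaim{B}
Given a ladder, choose an integer $i\ge0$ with $b=k-2(1-x_0)-it\in[0,t)$, and put $H(s)=c/(1-b-s)$. For terms $x,x'$ of the ladder, the construction in Claim~A shows that $H(x+x'-2x_0)$ is an allowance provided that $b+x+x'-2x_0<t$. Since $H(0)\le a^*$, we have $b\le1-c/a^*<t$. So the proviso holds whenever the length is below a suitable constant. The pairs
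\[
(x_0,x_0),(x_1,x_0),\dots,(x_N,x_0),(x_N,x_1),\dots,(x_N,x_N)
\]
then give a new ladder.

The arguments of $H$ have the same largest gap as $x_0,\dots,x_N$ and twice the range. On the relevant intervals, both $\ln$ and $\ln H$ have first derivative in $[1,1/c]$ and second derivative at most $1/c^2$ in absolute value. So the length is multiplied by at most $2/c$. If the length is below a suitable constant, the coarseness is multiplied by at most $2/3$. By Claim~A there are arbitrarily short ladders, so this step can be repeated any prescribed number of times. $\diamond$

\medskip
A {\em move} is a triple of integers $j\ge1$, $i\ge0$ and $1\le h\le k-1$. It defines
\[
b=k-j(1-a)-it,\qquad M(a)=\frac{c}{(1-b)^h}.
\]
The move is {\em valid} at $a$ if $0\le b<1$ and $M(a)<1$. In that case $a\in\mathcal A$ implies $M(a)\in\mathcal A$: take a root with $h$ children, each joined to $j$ branches of allowance $a$ and to $i$ leaves. The {\em stretch} of the move is
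\[
\sigma(a)=\frac{d\ln M}{d\ln a}=\frac{hja}{1-b},
\]
which increases with $a$.

\claim{C} {\em There are constants $n_0$ and $\lambda>1$ with the following property. Starting at any $a\in[c,1)$, one can apply an infinite sequence of valid moves so that, after the first $n_0$, every stretch is at least $1$ and one of any two consecutive stretches is at least $\lambda$.}

\pfclaim{C}
Choose $j$ and $i$ by the following rules.
\begin{itemize}
\item[(R1)] If $ka<t$, take $j=k$ and $i=0$. Then $b=ka$.
\item[(R2)] If $c\le1/k^2$ and $t\le ka<1$, take $j=k-1$ and $i=1$. Then $b=(k-1)a+c<1-1/k+c\le t$.
\item[(R3)] Otherwise take $i=0$ and the least $j$ with $b<t$. Then $j\ge k+1$ and $b\ge a-c$.
\end{itemize}
In each case $0\le b<t$, so $h=1$ is valid. Take the largest valid $h\le k-1$. If $h<k-1$, then
\begin{equation}\label{eq:hmax}
(1-b)^{h+1}\le c.
\end{equation}

We first show that after a bounded number of moves $a$ stays at or above a constant $\underline a>1/k^2$. If $c>1/k^2$, take $\underline a=c$. So let $c\le1/k^2$. While $a\le1/k^2$, rule (R1) applies, and $h=k-1$ because $(1-1/k)^{k-1}>1/3>c$. By \eqref{eq:grow}, a bounded number of moves leads to $a>1/k^2$.

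Consider a move from such an $a$. Under (R1) and (R2) we have $b\ge1/k$. Under (R3) we have $ka\ge1$, so if $j=k+1$ then $b=(k+1)a-1\ge1/k$. If $j\ge k+2$, then $(k+1)a-1\ge t$, and so
\[
b\ge a-c\ge\frac{2-(k+2)c}{k+1}.
\]
For $k\ge3$ this is at least $1/k$. For $k=2$ it gives $M(a)\ge3c/(1+4c)$, which exceeds $1/4$ because $c>1/8$. Finally, suppose that $b\ge1/k$. If $h=k-1$, then $M(a)\ge c/(c_kk^2)$. If $h<k-1$, then $M(a)\ge\sqrt c$ by \eqref{eq:hmax}. Both constants exceed $1/k^2$, as $c>c_k>1/k^4$. So $\underline a$ exists.

It remains to bound the stretch when $a\ge\underline a$. Under (R1) we have $\sigma=hb/(1-b)$. If $h=k-1$, then $\sigma$ is at least a constant greater than $1$, because $b\ge k\underline a>1/k$. If $h<k-1$, then $k\ge3$, and $kc\le ka<t$ gives $c<1/4$. By \eqref{eq:hmax},
\[
(1+\sigma/h)^{h+1}=(1-b)^{-(h+1)}\ge1/c>4\ge(1+1/h)^{h+1},
\]
and the same conclusion follows.

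Under (R3) we have $\sigma\ge(k+1)a\ge(k+1)\max\{c,t/k\}$. This constant exceeds $1$ unless $c=1/(k+1)$, which \eqref{eq:range} excludes.

Under (R2) we have $1-b=t-(k-1)a\le a$, so $\sigma\ge k-1$. This suffices for $k\ge3$. For $k=2$ we have $\sigma=a/(t-a)\ge1$ and $M(a)=c/(t-a)$. Here $\sigma$ is close to $1$ only if $a$ is close to $t/2$, and then $M(a)$ is close to $2c/t$. But $2c/t\ne t/2$, since the roots of $(1-c)^2=4c$ are irrational. So if $\lambda$ is close enough to $1$, no two consecutive stretches are below $\lambda$. $\diamond$

\medskip
We can now finish the proof. As $a^*<1$, only finitely many moves are valid at some point of $\mathcal A$. Each is valid on a subinterval of $[c,1]$, on which $1-b>c$. So there is a constant $K$ such that, on these intervals, $\sigma\le K$ and $\ln\sigma$ is $K$-Lipschitz as a function of $\ln a$. Put $\mu=\ln(1/a^*)/(2K)$.

If a move is valid at $a\in\mathcal A$, then $M(a)\le a^*$. As $a$ increases, validity can be lost only by $M$ reaching $1$. So the move is valid at every $a'\in\mathcal A$ with $a\le a'\le ae^\mu$. By induction along a ladder of mesh at most $\mu$, a move that is valid at its first term is valid at all its terms, and their images form a ladder. If the old ladder has length $\ell$ and first term $a$, then the new length is at least $\sigma(a)\ell$. By the mean value theorem, the coarseness is multiplied by at most $e^{K\ell}$.

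Start with a ladder of coarseness $\xi$, and apply the moves that Claim~C gives for its first term. All lengths are at most $\ln(1/c)$, and after $n_0$ moves they grow geometrically. So at every stage the sum of the lengths so far is at most a constant $C$, independent of the ladder. Hence the mesh never exceeds $\xi e^{KC}\ln(1/c)$. By Claim~B we may choose $\xi$ so that this is at most $\mu$. Then the process never stops and the lengths tend to infinity, a contradiction.
\end{proof}

Lemma~\ref{lem:dense} lets us reduce the capacity of a vertex to nearly any real value we like. We use this to pass numerical signals through a graph. If a vertex of $X$ has degree $2$ and one neighbour gives it $s\in[0,t]$, then the amount it needs from the other is exactly
\begin{equation}\label{eq:pass}
1-\frac{c}{1-s}=t-\psi(s).
\end{equation}
Repeated application of $\psi$ sends every $s<t$ towards $0$. A long path therefore suppresses all signals except those very close to $t$.

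\begin{theorem}\label{thm:hard}
Let $k\ge2$ and let $c$ satisfy \eqref{eq:range}. Then {\sc Equilibrium Uniqueness} is {\sf co-NP}-complete for common capacity $k$. This holds even for bipartite graphs that have a unique Nash subgraph and whose degrees are bounded in terms of $k$ and $c$.
\end{theorem}

\begin{proof}
Membership is Corollary~\ref{cor:conp}. Deciding $3$-colourability is {\sf NP}-complete for graphs of maximum degree $4$ \citep{GJS}. Linking the components in a path by bridges does not affect $3$-colourability. So we may reduce from a connected graph $F$ with all degrees between $1$ and $6$.

We first build an acyclic digraph, whose vertices we call {\em nodes}. Each node $v$ has in-degree at most $2$ and a real {\em endowment} $e(v)$. An {\em adder} with $p$ inputs is a directed path of $p$ nodes of endowment $0$. One input arc enters each node, and the output arc leaves the last node. Put $\gamma=t/10$. The digraph has the following parts, with constants $J$, $b$, $m_u$ and $\theta$ to be fixed below.
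\begin{itemize}
\item For each vertex $u$ of $F$ and each colour $i$, there is an adder $A(u,i)$ with $d_F(u)$ inputs.
\item For each edge $uw$ of $F$ and each colour $i$, there is a {\em supplier} of endowment $\gamma$. It has no in-arcs, and its two out-arcs are inputs of $A(u,i)$ and $A(w,i)$.
\item The output of $A(u,i)$ enters a {\em filter}, which is a directed path of $J$ nodes. The first has endowment $b-\psi(m_u)$, and the others have endowment $0$.
\item The outputs of the three filters of $u$ are the inputs of an adder $B(u)$. Its output enters a {\em terminal} $T(u)$, which has endowment $-\theta$ and no out-arcs.
\end{itemize}

For $\varepsilon\ge0$, an {\em $\varepsilon$-run} assigns a {\em signal} to each arc. Arcs leaving suppliers get arbitrary signals in $[0,\gamma+\varepsilon]$. The {\em balance} of a node $v$ is
\[
e(v)+\varepsilon+\sum\psi(s),
\]
where the sum is over the signals $s$ entering $v$. Each node of an adder or filter sends its balance along its out-arc.

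We fix the constants using $0$-runs. The output of an adder is strictly increasing in each input, and is at most the sum of the inputs when that sum is below $t$. Let $m_u\le6\gamma$ be the output of $A(u,i)$ when all its inputs equal $\gamma$. Choose $\delta>0$ such that, for every degree from $1$ to $6$, halving any one of these inputs lowers $\psi$ of the output by at least $\delta$. Let $\theta\in(0,t)$ be the least value of $\psi$ of the output of $B(u)$ when one input is $\gamma$ and the other two are $0$. With powers of $\psi$ denoting iterates, put
\[
b=\psi^{-(J-1)}(\gamma)<t,\qquad \eta=\psi^{J-1}(t-\delta).
\]
As $J\to\infty$ we have $b\to t$ and $\eta\to0$. Fix $J$ so large that $b\ge6\gamma$, and that $T(u)$ has negative balance when all three inputs of $B(u)$ equal $\eta$. Only terminals then have negative endowment.

In a $0$-run, a filter outputs at most $\gamma$. It outputs exactly $\gamma$ if all inputs of its adder equal $\gamma$, and at most $\eta$ if one of them is at most $\gamma/2$. So the following hold for $\varepsilon=0$.
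\begin{itemize}
\item[(P1)] In every $\varepsilon$-run all signals are less than $t$.
\item[(P2)] If in an $\varepsilon$-run each of the three adders $A(u,i)$ has an input at most $(\gamma+\varepsilon)/2$, then $T(u)$ has negative balance.
\end{itemize}
The part of the digraph that feeds one terminal has only six possible shapes. By monotonicity, (P1) and (P2) thus amount to finitely many strict inequalities that do not depend on $F$. By continuity they hold for all small $\varepsilon>0$. Using Lemma~\ref{lem:dense}, fix such an $\varepsilon\le(k-2t)/(k+1)$ for which there is a branch of allowance $1-\varepsilon$.

For a node $v$ with in-degree $d^-(v)$, let $\beta(v)=t\,d^-(v)+e(v)$, and note that $0<\beta(v)\le2t$. We obtain $G$ by subdividing each arc once, forgetting directions, and attaching to each node $v$
\[
n_v=\lfloor(k-\beta(v))/\varepsilon\rfloor\ge k+1
\]
copies of the branch. Thus
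\begin{equation}\label{eq:budget}
\beta(v)\le k-n_v\varepsilon<\beta(v)+\varepsilon.
\end{equation}
The graph $G$ is bipartite, has bounded degree, and is built in polynomial time. With common capacity $k$, the set $Y$ consists of the nodes and the odd levels of the branches. The other vertices form $X$, which is an independent dominating set. By Theorem~\ref{thm:char}, the following three claims complete the proof.

\claim{A} {\em $G$ has a unique Nash subgraph.}

\pfclaim{A}
Regard the roots of the branches at a node as its children, and let $\emptyset\ne W\subseteq Y$. Each vertex of $W$ has at least $k$ children, and each node has more. If $W$ contains no node, then the parent of a highest vertex of $W$ in some branch is a further member of $N_X(W)$. So \eqref{eq:hall} holds. $\diamond$

\claim{B} {\em If $F$ is $3$-colourable, then $Y$ is self-sufficient.}

\pfclaim{B}
Fix a proper colouring. Consider the $0$-run in which the inputs of $A(u,i)$ are $\gamma$ if $u$ has colour $i$, and $0$ otherwise. Each supplier sends at most $\gamma$ in total, and each terminal has non-negative balance. On an arc with signal $s$, let the tail give $s$ and the head give $t-\psi(s)$ to the subdividing vertex. Each node $v$ spends at most $\beta(v)$ in this way. By \eqref{eq:budget} it can also give $\varepsilon$ to each of its branches. Now \eqref{eq:pass} and Lemma~\ref{lem:branch}(a) yield a cover. $\diamond$

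\claim{C} {\em If some $W\subseteq Y$ is self-sufficient, then $F$ is $3$-colourable.}

\pfclaim{C}
Take a cover for $W$. Define the signal of an arc to be the amount that its tail gives to its subdividing vertex. Suppose that all signals entering a node $v\in W$ are below $t$. By Lemma~\ref{lem:branch}(b), \eqref{eq:pass} and \eqref{eq:budget},
\begin{equation}\label{eq:bal}
\sum_{s\text{ leaving }v}s\ \le\ e(v)+\varepsilon+\sum_{s\text{ entering }v}\psi(s).
\end{equation}
The same holds for a non-terminal node outside $W$, since the left side is then $0$. By induction along the digraph, the signals are at most those of the $\varepsilon$-run with the same supplier signals. By (P1) they are all below $t$.

Consequently the tail of an arc never covers the subdividing vertex alone. So every node reachable from a node of $W$ lies in $W$. By Lemma~\ref{lem:branch}(b), $W$ contains a node, and hence it contains a terminal.

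Let $T(u)\in W$. Its balance is non-negative by \eqref{eq:bal}. By (P2) there is a colour $i(u)$ such that all inputs of $A(u,i(u))$ exceed $(\gamma+\varepsilon)/2$. The suppliers of these inputs lie in $W$, so $T(w)\in W$ for every neighbour $w$ of $u$. As $F$ is connected, $i(u)$ is defined for all $u$. A supplier sends at most $\gamma+\varepsilon$ in total, so adjacent vertices receive different colours. $\diamond$
\end{proof}

We can now state the dichotomy.

\begin{corollary}\label{cor:main}
Fix a rational $c\in(0,1)$.
\begin{description}
\item[(a)] For common capacity $k\ge1$, {\sc Equilibrium Uniqueness} is in {\sf P} if $k=1$, or $c\le c_k$, or $k/(1-c)$ is an integer. Otherwise it is {\sf co-NP}-complete.
\item[(b)] For arbitrary positive capacities, it is in {\sf P} if $1/(1-c)$ is an integer. Otherwise it is {\sf co-NP}-complete.
\end{description}
\end{corollary}

\begin{proof}
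Part (a) follows from Proposition~\ref{prop:gny}(c) and Theorems~\ref{thm:small}, \ref{thm:res} and~\ref{thm:hard}. For (b), if $1/t$ is an integer then Theorem~\ref{thm:res} applies to every instance. Otherwise $k/t$ is a non-integer for infinitely many $k$. Since $c_k\to0$, one of these satisfies \eqref{eq:range}, and we apply Theorem~\ref{thm:hard} and Corollary~\ref{cor:conp}.
\end{proof}

\section{Complexity of Uniqueness of Outcome}\label{sec:out}

If we ask only who provides, then no cost makes the problem easy for $k\ge2$. We use the reduction by which \citet{GNY} prove that uniqueness of the $D$-set is hard. For each $k\ge2$ it turns a $3$-SAT formula into a graph $G$ with common capacity $k$ in which both $X\cup Z$ and $Y$ are independent. If the formula is unsatisfiable, then $G$ has a unique $D$-set. If it is satisfiable, then $G$ has a $D$-set that contains $Z$ and meets $Y$.

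\begin{theorem}\label{thm:out}
Fix a rational $c\in(0,1)$. {\sc Outcome Uniqueness} is in {\sf P} for common capacity $1$, and is {\sf co-NP}-hard for every common capacity $k\ge2$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:gny}(b) we may assume that $X\cup Z$ is independent. For an equilibrium, let $W$ be the set of vertices of $Y$ that provide with positive probability. As in Theorem~\ref{thm:char}, either $W=\emptyset$ and the set of providers is $X\cup Z$, or $W$ is self-sufficient.

\medskip\noindent{\bf Case 1: $k=1$.} Every $y\in W$ satisfies $t|N_X(y)|\le1$. Conversely, suppose that some $y\in Y$ satisfies this inequality. Let $y$ provide and nominate a uniformly random vertex of $N_X(y)$. Let $(X\cup Z)\setminus N_X(y)$ provide without nominating $y$, and let all other vertices abstain. This is an equilibrium. So the outcome is unique if and only if there is no such $y$.

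\medskip\noindent{\bf Case 2: $k\ge2$.} Under \eqref{eq:range} we use Theorem~\ref{thm:hard}, since the two uniqueness problems agree when $X$ is an independent dominating set. Otherwise put $m=k$ if $c\le c_k$, and let $m$ be the integer $k/t$ if $c>c_k$. Take the graph $G$ described above. Form $G'$ by attaching $m-k$ new leaves to each vertex of $Y$, and replacing each $z\in Z$ by more than $|Y|(k/t+\ln(1/c))$ copies with the same neighbourhood.

Suppose that the formula is satisfiable. Take a Nash subgraph of $G$ whose $D$-set $D$ contains $Z$ and meets $Y$. Each $y\in D\cap Y$ nominates $k$ vertices, all in $X$. In $G'$, let $y$ instead nominate a uniformly random $k$-subset of these vertices and its new leaves. Each of them is nominated with probability $k/m\ge t$. Let these new leaves abstain, let all other new leaves provide, and let copies of $z$ act like $z$. This is an equilibrium with $W\ne\emptyset$.

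Conversely, take an equilibrium of $G'$ with $W\ne\emptyset$. By Lemma~\ref{lem:small} or \eqref{eq:union}, $W$ has at most $m|W|$ neighbours in the set $X$ of $G'$. Hence $|N_X(W)|\le k|W|$ in $G$. Suppose that some $z\in Z$ lies in $L(W)$. A copy of $z$ that abstains with positive probability is nominated with probability at least $t$, so there are at most $k|Y|/t$ such copies. Every other copy always nominates some vertex of $W$. Each $y\in W$ has $q(y)\ge c$, so by independence it receives at most $\ln(1/c)$ nominations in expectation. There are thus at most $|Y|\ln(1/c)$ other copies, a contradiction.

Therefore $|L(W)|=|N_X(W)|\le\kappa(W)$ in $G$. By Proposition~\ref{prop:gny}(b), $G$ has a second $D$-set, and so the formula is satisfiable.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have characterised the capacitated graphs, with positive capacities, on which the public goods game has exactly one Nash equilibrium. We have also classified the complexity of recognising them for every common capacity and every rational cost. For common capacity $k\ge2$, the test of \citet{GNY} answers the full question on all graphs precisely when $c\le c_k$. Above that cost, unless ${\sf P}={\sf NP}$, a polynomial-time test exists only at the costs $1-k/m$ with $m$ an integer.

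Two questions remain open. (a) Is {\sc Outcome Uniqueness} in {\sf co-NP}? Our certificate does not account for random nominations by vertices of $Z$. (b) For which $k$ and $c$ can uniqueness among {\em correlated} equilibria be decided in polynomial time?

\end{document}
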